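\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}

\newcommand{\A}{\mathcal{A}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\St}{\mathcal{S}}
\newcommand{\sig}[2]{\{\![#1]\!\}_{#2}}
\newcommand{\kn}[2]{#1\,\mathsf{k}\,#2}
\newcommand{\pr}[3]{#1\,{::}_{#2}^{#3}\,}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\Cl}{\mathrm{Cl}}
\newcommand{\pt}{\mathrm{pt}}
\newcommand{\tp}{\mathrm{tp}}
\newcommand{\upd}{\mathrm{upd}}
\newcommand{\Up}{\mathrm{Up}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\HAck}{\F_{\omega^\omega}}
\newcommand{\bi}{\bar\imath}

\begin{document}
\title{Finitely Axiomatised Theories of\\ Non-Monotonic Interactive Proofs\\
\Large (Finite Models, Decidability, and Complexity)}
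\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kramer's Logic of instant interactive Proofs (LiiP) is sound and complete for its
abstract Kripke-semantics, by an argument that yields neither finite models nor a
decision procedure. We prove that LiiP, and every theory obtained from it by
adding finitely many formulas, is adequate for its \emph{finite} models and is
\emph{decidable}. For every fixed set of at least three agents, deducibility from
finitely many formulas is complete for the hyper-Ackermannian class $\HAck$, and
some single finitely axiomatised theory is not primitive recursive. For a fixed
set of agents, exponential time and exponential models suffice if no formulas are
added, or there are at most two agents, or the theory says that all agents know
all names. Finite adequacy, decidability, and the hyper-Ackermannian bounds also
hold over the monotonic extension LiiP$^+$. From two agents on, LiiP$^+$ is
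strictly stronger than the logic LiP with which it has been identified, and from
thirteen agents on it is itself not primitive recursive. Throughout, messages are
built from names and atomic data by pairing and signing.
\end{abstract}

\section{Introduction}
This paper is about the \emph{theories} of Kramer's Logic of instant interactive
Proofs (LiiP) \cite{LiiP}. In LiiP, a proof is a message that gives its recipient
knowledge of a fact, possibly only for an instant. Our aim is to replace the
adequacy theorem of LiiP by one that covers all finitely axiomatised theories,
needs only finite models, and comes with a decision procedure of optimal
complexity.

Kramer's theorem \cite[Theorem~3]{LiiP} says that a formula is deducible in LiiP
if and only if it is valid in all models that obey five conditions, the
\emph{semantic interface}. Its counter-model is the infinite canonical model.
Applications, however, are carried out in theories $\Cl(\Gamma)$, where $\Gamma$
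is for example a finite access-control policy \cite[Appendix~B]{LiiP}. There one
wants to decide whether a requirement follows from the policy, and to see a
finite counter-example if it does not.

The obstacle is the axiom of \emph{nominal peer review}. It contains an inclusion
between accessibility relations that is switched on by the current state:
wherever $b$ holds $a$'s signature on $M$, whatever $(M,b)$ can prove to $a$
before a community containing $b$ can already be proved by $M$. A few assumptions
about who knows which messages make these inclusions recursive. Nested proof
modalities then behave like stacks that may lose symbols.

\subsection{Contribution}\label{sec:contribution}
We obtain four results. Like Kramer's theorem, they concern the semantic
interface, and messages built by pairing and signing.
\begin{enumerate}
\item Every finitely axiomatised LiiP-theory is adequate for its finite models,
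and is decidable uniformly in its axioms (Theorem~\ref{thm:main}).
\item With three or more agents, this decision problem is $\HAck$-complete
(Theorem~\ref{thm:main}). The size of the finite models then has no
multiply-recursive bound (Corollary~\ref{cor:size}), so the first result is out
of reach of filtration through a set of formulas of elementary size.
\item The threshold of three agents is exact. For a fixed set of agents, the
problem is in \textsc{ExpTime} with at most two agents, with public names, and
for LiiP itself (Theorem~\ref{thm:tame}).
\item The first two results also hold over the monotonic extension LiiP$^+$. With
enough agents, LiiP$^+$ is not primitive recursive even without added formulas
(Theorem~\ref{thm:plus}). We also correct its identification with the Logic of
interactive Proofs, LiP (Proposition~\ref{prop:proper}).
\end{enumerate}
The closest earlier results are Kramer's finite-model and decidability theorems
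for three related base logics: LiP \cite[Theorem~7, Corollary~5]{LiP}, a
negation-complete variant \cite{LDiiP}, and an intuitionistic variant
\cite{LIiP}. They do not cover LiiP or its theories.

\subsection{Roadmap}
Section~\ref{sec:theories} recalls LiiP, puts its semantic interface into a
normal form, and states the main theorems. Section~\ref{sec:plus} treats
LiiP$^+$, and Section~\ref{sec:conclusion} discusses related work. The finite
models and the decision procedure are constructed in Appendix~\ref{app:finite},
the lower bounds are proved in Appendix~\ref{app:hard}, and the exponential cases
are settled in Appendix~\ref{app:tame}.

\section{Theories of instant interactive proofs}\label{sec:theories}
The first three definitions are those of \cite{LiiP}, in lighter notation. We
write ``:iff'' for a defining equivalence.

\begin{definition}[Language]
Let $\A$ be a non-empty finite set of \emph{agent names}. \emph{Messages} and
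\emph{formulas} are given by
\[
M::=a\mid B\mid\sig{M}{a}\mid(M,M),\qquad
\phi::=p\mid\kn{a}{M}\mid\neg\phi\mid\phi\land\phi\mid\pr{M}{a}{\C}\phi .
\]
Here $a\in\A$ and $\C\subseteq\A$, the letter $B$ ranges over a possibly empty
set of atomic data, and $p$ over infinitely many propositional variables. The
\emph{knowledge atom} $\kn{a}{M}$ says that $a$ knows $M$. The formula
$\pr{M}{a}{\C}\phi$ says that $M$ can prove $\phi$ to $a$ before the community
$\C\cup\{a\}$.
\end{definition}

\begin{definition}[Theories]
The axioms are the classical tautologies and all instances of
\begin{itemize}
\item $\kn{a}{a}$, \ $\kn{a}{M}\to\kn{a}{\sig{M}{a}}$, \
$\kn{a}{\sig{M}{b}}\to\kn{a}{(M,b)}$, and\\
$(\kn{a}{M}\land\kn{a}{M'})\leftrightarrow\kn{a}{(M,M')}$\quad(term axioms)
\item $(\pr{M}{a}{\C}(\phi\to\psi))\to((\pr{M}{a}{\C}\phi)\to\pr{M}{a}{\C}\psi)$\quad(K)
\item $(\pr{M}{a}{\C}\phi)\to(\kn{a}{M}\to\phi)$\quad(epistemic truthfulness)
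\item $(\pr{(M,b)}{a}{\C}\phi)\to
\pr{\sig{M}{a}}{b}{\C\cup\{a\}}(\kn{a}{M}\land\pr{M}{a}{\C}\phi)$
for $b\in\C\cup\{a\}$\\ (nominal peer review)
\item $(\pr{M}{a}{\C\cup\C'}\phi)\to\pr{M}{a}{\C}\phi$\quad(group decomposition).
\end{itemize}
The theory $\Cl(\Gamma)$ is the least set that contains $\Gamma$ and the axioms
and is closed under \emph{modus ponens}, necessitation (from $\phi$ to
$\pr{M}{a}{\C}\phi$), and epistemic bitonicity (from
$\kn{a}{M}\leftrightarrow\kn{a}{M'}$ to
$(\pr{M}{a}{\C}\phi)\leftrightarrow\pr{M'}{a}{\C}\phi$). The theory
$\Cl^+(\Gamma)$ has the further axiom schema
\[
(\pr{M}{a}{\C}\phi)\to\pr{(M,M')}{a}{\C}\phi\qquad\text{(proof extension).}
\]
LiiP is $\Cl(\emptyset)$ and LiiP$^+$ is $\Cl^+(\emptyset)$. The members of
$\Gamma$ are individual formulas, not schemas.
\end{definition}

\begin{definition}[Models]
Let $\cl_a(U)$ be the least set of messages that includes $U\cup\{a\}$ and is
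closed under pairing, unpairing, $M\mapsto\sig{M}{a}$, and
$\sig{M}{b}\mapsto(M,b)$ for all $b$. A \emph{model} has a non-empty set $\St$ of
states, a valuation of the variables, a \emph{data base} $\mathrm{msgs}_a(s)$ for
each agent and state, and relations $R^{\C}_{M,a}$ on $\St$. Put
$D_a(s):=\cl_a(\mathrm{msgs}_a(s))$, and $M\equiv_aM'$ :iff $M$ and $M'$ belong
to $D_a(s)$ for the same states $s$. Composing relations from left to right, the
\emph{semantic interface} requires:
\begin{itemize}
\item[(I1)] if $\C\subseteq\C'$ then $R^{\C}_{M,a}\subseteq R^{\C'}_{M,a}$;
\item[(I2)] if $M\equiv_aM'$ then $R^{\C}_{M,a}=R^{\C}_{M',a}$;
\item[(I3)] if $M\in D_a(s)$ then $s\,R^{\C}_{M,a}\,s$;
\item[(I4)] if $s\,R^{\C}_{\sig{M}{b},a}\,s'$ then $M\in D_b(s')$;
\item[(I5)] $R^{\C\cup\{a\}}_{\sig{M}{a},b}\circ R^{\C}_{M,a}\subseteq
R^{\C}_{(M,b),a}$ for $b\in\C\cup\{a\}$.
\end{itemize}
A \emph{$+$-model} also satisfies $R^{\C}_{(M,M'),a}\subseteq R^{\C}_{M,a}$
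(pair splitting). The atom $\kn{a}{M}$ is true at $s$ :iff $M\in D_a(s)$, and
$\pr{M}{a}{\C}$ is the box modality of $R^{\C}_{M,a}$. A model \emph{of $\Gamma$}
makes $\Gamma$ globally true, that is, true at all states. A model is
\emph{finite} :iff $\St$ and all data bases are finite.
\end{definition}

We allow infinite data bases in general because the canonical model of
\cite{LiiP} has them. Kramer's argument carries over to theories, as follows.

\begin{proposition}[Adequacy for arbitrary models]\label{prop:canonical}
For every $\Gamma$, we have $\phi\in\Cl(\Gamma)$ if and only if $\phi$ is
globally true in all models of $\Gamma$. The same holds for $\Cl^+$ and
$+$-models.
\end{proposition}
\begin{proof}
The axioms are valid \cite[Appendix~A.1]{LiiP}, and pair splitting validates
proof extension. Each rule preserves global truth in a given model, bitonicity by
(I2).

Conversely, let $\Theta$ be the theory and $\phi\notin\Theta$. Since $\Theta$
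contains K and is closed under \emph{modus ponens} and necessitation, the
canonical model on the maximally $\Theta$-consistent sets $w$ satisfies the Truth
Lemma. So it makes $\Gamma$ globally true and refutes $\phi$. Put
$\mathrm{msgs}_a(w):=\{M\mid\kn{a}{M}\in w\}$, which is $\cl_a$-closed by the
term axioms. Group decomposition, truthfulness, nominal peer review, and proof
extension give (I1), (I3), (I5), and pair splitting, respectively. Nominal peer
review for a tautology, followed by group decomposition, gives
$\pr{\sig{M}{b}}{a}{\C}\kn{b}{M}$ and hence (I4). If $M\equiv_aM'$, then
$\kn{a}{M}\leftrightarrow\kn{a}{M'}$ belongs to every $w$ and thus to $\Theta$.
Bitonicity now gives (I2).
\end{proof}

The \emph{constituents} of a message are its subterms and the names of the
signers that occur in it. Its \emph{$a$-parts} are given by
$\pt_a((M,M')):=\pt_a(M)\cup\pt_a(M')$, $\pt_a(\sig{M}{a}):=\pt_a(M)$, and
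$\pt_a(M):=\{M\}$ in all other cases.

\begin{lemma}[Message derivation]\label{lem:parts}\
\begin{enumerate}
\item $M\in\cl_a(U)$ if and only if $\pt_a(M)\subseteq\cl_a(U)$.
\item $M\in\cl_a(U)$ if and only if each $a$-part of $M$ is $a$ or a constituent
of a member of $U$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part~1 is an induction on $M$. Constituents are derivable, which gives ``if'' in
Part~2. For ``only if'', the messages with the stated property include
$U\cup\{a\}$ and are closed under the four operations.
\end{proof}

A \emph{profile} is a tuple $(D_a)_{a\in\A}$ with $D_a=\cl_a(D_a)$. It is
\emph{coherent} :iff $\sig{M}{a}\in D_b$ always implies $(M,b)\in D_a$. We write
$R(s)$ for the set of $R$-successors of $s$.

\begin{lemma}[Normal form of the interface]\label{lem:normal}
Given (I1)--(I3), the conditions (I4) and (I5) are jointly equivalent to the
following three, where in the last two $a$ and $b$ are distinct members of $\C$:
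\begin{itemize}
\item[(N1)] $R^{\C}_{M,a}$ is transitive and equal to $R^{\C\cup\{a\}}_{M,a}$,
and $s\,R^{\C}_{M,a}\,s'$ implies $M\in D_a(s')$;
\item[(N2)] $R^{\C}_{\sig{M}{a},b}\subseteq R^{\C}_{(M,b),a}$;
\item[(N3)] if $\sig{M}{a}\in D_b(s)$ then
$R^{\C}_{M,a}(s)\subseteq R^{\C}_{(M,b),a}(s)$\quad(guarded inclusion).
\end{itemize}
Moreover, every state of a model has a coherent profile.
\end{lemma}
\begin{proof}
Note that $M\equiv_a\sig{M}{a}\equiv_a(M,a)$. Assume (I4) and (I5). For $b=a$,
they give the last clause of (N1) and
$R^{\C\cup\{a\}}_{M,a}\circ R^{\C}_{M,a}\subseteq R^{\C}_{M,a}$. Transitivity
follows by (I1). The equality follows by taking the second step to be a loop,
which exists by (I3). For (N2), take the second step in (I5) to be a loop, which
exists by (I4) and (I3). For (N3), take the first step to be a loop.

Assume (N1)--(N3). Coherence is clear for $a=b$. For $a\neq b$, apply (I3), (N2),
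and (N1) in turn, with $\C=\{a,b\}$. Coherence and (N1) give (I4). In (I5) we may
suppose $a\in\C$, and the case $b=a$ is transitivity. Let $b\neq a$ and
$s\,R^{\C}_{\sig{M}{a},b}\,s'\,R^{\C}_{M,a}\,s''$. The first step belongs to
$R^{\C}_{(M,b),a}$ by (N2). So does the second by (N3), because
$\sig{M}{a}\in D_b(s')$. Transitivity completes the proof.
\end{proof}

\begin{fact}[One-state models]\label{fact:one}
Every coherent profile is the profile of a one-state model.
\end{fact}
\begin{proof}
Let $R^{\C}_{M,a}$ contain the loop exactly if $M\in D_a$. Coherence gives (N2)
and (N3), and the other conditions are immediate.
\end{proof}

We measure complexity in the fast-growing classes $\F_\alpha$ of \cite{Sch}. A
problem is in $\F_\alpha$ if it is decidable in time $F_\alpha(f(n))$, where
$F_\alpha$ is the $\alpha$-th fast-growing function and $f$ comes from a lower
level of the extended Grzegorczyk hierarchy. An $\F_{\omega^k}$-hard problem,
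$k\geq1$, is not primitive recursive. An $\HAck$-hard problem is not multiply
recursive.

\begin{theorem}[Finite and effective adequacy]\label{thm:main}
Let $\Gamma$ range over finite sets of formulas.
\begin{enumerate}
\item $\phi\in\Cl(\Gamma)$ if and only if $\phi$ is globally true in all
\emph{finite} models of $\Gamma$.
\item Given $\A$, $\Gamma$, and $\phi$, it is decidable in $\HAck$ whether
$\phi\in\Cl(\Gamma)$.
\item For every fixed $\A$ with $|\A|\geq3$, this problem is $\HAck$-complete.
Hardness holds without atomic data, and for $\Gamma$ consisting of Boolean
combinations of knowledge atoms.
\item For every such $\A$ and every $k\geq2$, there is a fixed $\Gamma$ of this
kind for which $\Cl(\Gamma)$ is $\F_{\omega^k}$-hard.
\end{enumerate}
All four statements also hold for $\Cl^+$ and $+$-models.
\end{theorem}
\begin{proof}
For 1 and 2, we record the pending obligations along a path in a word, order
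these words by embedding, and use ideals of words as states
(Appendix~\ref{app:finite}). For 3 and 4, we simulate two lossy stacks by guarded
inclusions (Appendix~\ref{app:hard}).
\end{proof}

\begin{corollary}[Size of counter-models]\label{cor:size}
Let $|\A|\geq3$. No multiply-recursive function of the size of $(\Gamma,\phi)$
bounds the least number of states of a model of $\Gamma$ that refutes $\phi$, for
finite $\Gamma$ and $\phi\notin\Cl(\Gamma)$.
\end{corollary}
\begin{proof}
Otherwise, exhaustive search through the finite descriptions of
Lemma~\ref{lem:presentation} would decide an $\HAck$-hard problem in
multiply-recursive time.
\end{proof}

\begin{theorem}[Exponential cases]\label{thm:tame}
Fix $\A$, and let $\Gamma$ range over the finite sets of formulas such that
\begin{enumerate}
\item $\Gamma$ contains $\kn{a}{b}$ for all $a,b\in\A$ (public names), or
\item $|\A|\leq2$, or
\item $\Gamma=\emptyset$.
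\end{enumerate}
Then $\phi\in\Cl(\Gamma)$ is decidable in \textsc{ExpTime}. If
$\phi\notin\Cl(\Gamma)$, then $\phi$ is refuted in a finite model of $\Gamma$
with $2^{n^{O(1)}}$ states, where $n$ is the size of $(\Gamma,\phi)$.
\end{theorem}
\begin{proof}
In these cases guarded inclusions nest to depth less than $|\A|$, so that type
elimination applies (Appendix~\ref{app:tame}).
\end{proof}

\section{LiiP$^+$ as a proper extension of LiP}\label{sec:plus}
LiP, as presented in \cite{LiiP}, arises from LiiP by three replacements. Using
the same modality symbol for both logics, they are:
\begin{itemize}
\item K becomes
$(\pr{M}{a}{\C}(\phi\to\psi))\to((\pr{M'}{a}{\C}\phi)\to\pr{(M,M')}{a}{\C}\psi)$;
\item the antecedent of peer review becomes $\pr{M}{a}{\C}\phi$;
\item bitonicity becomes the rule from $\kn{a}{M}\to\kn{a}{M'}$ to
$(\pr{M'}{a}{\C}\phi)\to\pr{M}{a}{\C}\phi$.
\end{itemize}
Theorem~4 of \cite{LiiP} identifies LiP with LiiP$^+$. Its proof establishes that
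LiP is included in LiiP$^+$, but it does not derive nominal peer review in LiP.
With two or more agents, no such derivation exists.

\begin{proposition}[Properness]\label{prop:proper}
For distinct agents $a$ and $b$, the formula $\kn{b}{\sig{a}{a}}\to\kn{a}{b}$
belongs to LiiP, and hence to LiiP$^+$, but not to LiP.
\end{proposition}
\begin{proof}
It belongs to LiiP by coherence and Proposition~\ref{prop:canonical}. Now give
$b$ the data base $\{\sig{a}{a}\}$ and everybody else the empty one, and read
$\pr{M}{e}{\C}\psi$ as $\kn{e}{M}\to\psi$. This makes the formula false. By
Lemma~\ref{lem:parts}, the only signature known to anyone but its signer is
$\sig{a}{a}$. So $\kn{f}{\sig{M}{e}}\to\kn{e}{M}$ is true for all $e,f,M$, and
with it the peer-review axiom of LiP. The term axioms are true. By propositional
logic, the remaining axioms are true and the rules preserve truth.
\end{proof}

In LiiP$^+$, proof extension supplies the inclusions that in LiiP have to be
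imposed by $\Gamma$.

\begin{theorem}[Complexity of LiiP$^+$]\label{thm:plus}
LiiP$^+$ is adequate for finite $+$-models. Membership in LiiP$^+$ is
$\HAck$-complete when $\A$ is part of the input. For $k\geq2$ and fixed $\A$ with
$|\A|\geq2k+9$, it is $\F_{\omega^k}$-hard.
\end{theorem}
\begin{proof}
Finite adequacy and the upper bound are the case $\Gamma=\emptyset$ of
Theorem~\ref{thm:main}. The lower bounds are proved in Appendix~\ref{app:names}.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
By the results listed in Section~\ref{sec:contribution}, the consequences of a
finite LiiP-policy are decidable, and each non-consequence has a finite
counter-example. The extreme worst-case cost depends on agents who may be
ignorant of each other's names. We have not addressed completeness for the
concretely constructed accessibility relation of \cite{LiiP}, nor further message
constructors such as encryption.

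We end with related work and the origins of our methods. Inclusions between
accessibility relations that hold only at some states were studied by van
Ditmarsch, van der Hoek, and Kooi \cite{DHK}. Lemma~\ref{lem:normal} shows that
peer review contains such inclusions. The backward computation of upward-closed
sets goes back to Abdulla and Jonsson \cite{AJ}, the use of ideals as states to
Finkel and Goubault-Larrecq \cite{FG}, and type elimination to Pratt \cite{Pra}.
Lossy channels have given lower bounds for expanding products of modal logics
\cite{GKWZ}, and for deducibility in the full Lambek calculus with weakening,
which is also $\HAck$-complete \cite{GR}. For unconditional inclusions between
powers of a relation, there is recent work on finite models \cite{Path} and on
proof search terminated by a well-quasi-order \cite{Pseudo}.

\appendix
\section{Finite-adequacy proof}\label{app:finite}
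Fix a finite $\Gamma$ and a formula $\phi$. We treat $\Cl$ and $\Cl^+$ together.
In the second case, the \emph{plus case}, all models are $+$-models.

\subsection{Finitely many modalities}
Let $T$ consist of all names and all constituents of messages that occur in
$\Gamma\cup\{\phi\}$. Let $\Phi$ consist of the subformulas of
$\Gamma\cup\{\phi\}$ and the atoms $\kn{a}{N}$ with $a\in\A$ and $N\in T$.

\begin{definition}[Types and indices]\
\begin{itemize}
\item For $t\subseteq\Phi$, put $t_a:=\{N\in T\mid\kn{a}{N}\in t\}$. We call $t$
a \emph{type} :iff $\Gamma\subseteq t$, membership in $t$ respects the negations
and conjunctions in $\Phi$, and $\cl_a(t_a)\cap T=t_a$ for all $a$.
\item An \emph{index} is a triple $X=(a,\C,U)$ with $a\in\C\subseteq\A$ and
$U\subseteq T$. The set of indices is $\I$. A type $t$ \emph{knows} $X$ :iff
$U\subseteq t_a$.
\item For $M\in T$, the modality $\pr{M}{a}{\C}$ has the index
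$(a,\C\cup\{a\},\{M\})$. We write $[X]$ for a modality of index $X$.
\item In a model, $R_{(a,\C,U)}$ denotes $R^{\C}_{\langle U\rangle,a}$, where
$\langle U\rangle$ pairs $a$ with all members of $U$.
\end{itemize}
\end{definition}
The members of $\Phi$ that are true at a state of a model of $\Gamma$ form a
type. Since $\equiv_a$ depends on the whole model, the inclusions between indices
depend on the set of types that occur.

\begin{definition}[Structures]
Let $H$ be a set of types, and let $K_X$ be the set of those that know $X$. Let
$\leq$ be the least preorder on $\I$ such that
\begin{itemize}
\item[(O1)] $X\leq X'$ if $X=(a,\C,U)$, $X'=(a,\C',U')$, $\C\subseteq\C'$, and
$K_X=K_{X'}$ (in the plus case, $K_X\subseteq K_{X'}$);
\item[(O2)] $(b,\C,\{\sig{M}{a}\})\leq(a,\C,\{M,b\})$ if $\sig{M}{a}\in T$ and
$a,b\in\C$ are distinct.
\end{itemize}
For $M,a,b,\C$ as in (O2), we call $((a,\C,\{M\}),(a,\C,\{M,b\}))$ a
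\emph{guarded pair} with \emph{guard} $\kn{b}{\sig{M}{a}}$. Let $\leq_t$ be the
least preorder that contains $\leq$ and the guarded pairs whose guard is in $t$.

An \emph{$H$-structure} is a non-empty set of states with a map $\tp$ \emph{onto}
$H$ and relations $R_X$, $X\in\I$, such that
\begin{itemize}
\item[(S1)] $R_X$ is transitive, $s\,R_X\,s'$ implies that $\tp(s')$ knows $X$,
and $s\,R_X\,s$ whenever $\tp(s)$ knows $X$;
\item[(S2)] $Y\leq_{\tp(s)}X$ implies $R_Y(s)\subseteq R_X(s)$;
\item[(S3)] a formula $[X]\psi\in\Phi$ is in $\tp(s)$ if and only if
$\psi\in\tp(s')$ for all $s'\in R_X(s)$.
\end{itemize}
\end{definition}

\begin{lemma}[Finite presentation]\label{lem:presentation}\
\begin{enumerate}
\item A model of $\Gamma$ is an $H$-structure, where $H$ is the set of types of
its states.
\item Every $H$-structure yields a model of $\Gamma$ on the same states, with
data bases included in $T$, in which each $s$ has the type $\tp(s)$.
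\end{enumerate}
\end{lemma}
\begin{proof}
For 1, conditions (S1) and (S3) follow from (I2), (I3), and (N1). It suffices to
check (S2) on generators, where it is (I1) with (I2), or (N2), or (N3). In the
plus case, $K_X\subseteq K_{X'}$ in (O1) gives
$\langle U\rangle\equiv_a(\langle U'\rangle,\langle U\rangle)$, and pair
splitting applies.

For 2, put $\mathrm{msgs}_a(s):=\tp(s)_a$, and make $p$ true at $s$ :iff
$p\in\tp(s)$. If $\pt_a(M)\not\subseteq T$, then by Lemma~\ref{lem:parts} agent
$a$ knows $M$ nowhere, and we put $R^{\C}_{M,a}:=\emptyset$. Otherwise we put
$R^{\C}_{M,a}:=R_X$ for $X=(a,\C\cup\{a\},\pt_a(M))$. In that case $M\in D_a(s)$
if and only if $\tp(s)$ knows $X$, by Lemma~\ref{lem:parts} and
$D_a(s)\cap T=\tp(s)_a$.

Now (I3) and (N1) follow from (S1). Condition (I1), and pair splitting in the
plus case, follow from (O1). For (I2), let $M\equiv_aM'$. If $a$ knows these
messages nowhere, both relations are empty. Otherwise both have indices. As $\tp$
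is onto, these are known by the same members of $H$, and (O1) applies in both
directions.

Conditions (N2) and (N3) are vacuous if $\sig{M}{a}\notin T$, because this
message is its own only $b$-part. Otherwise $M\in T$. By (O1) we may then replace
$\pt_a(M)$ with $\{M\}$ and $\pt_a((M,b))$ with $\{M,b\}$ in indices, and both
conditions become instances of (S2). So we have a model by
Lemma~\ref{lem:normal}. Induction with (S3) shows that a formula of $\Phi$ is
true at $s$ exactly if it is in $\tp(s)$.
\end{proof}

\subsection{Finite models}
Fix a non-empty set $H$ of types. Write $t\to_Xt'$ :iff $t'$ knows $X$ and
$\psi\in t'$ for all $[X]\psi\in t$. Call $H$ \emph{locally sound} :iff
$t\to_Xt$ whenever $t\in H$ knows some $Y\leq_tX$. A \emph{demand} of $t$ is a
formula $[Z]\psi\in\Phi\setminus t$. An \emph{answer} to it is a type $t'\in H$
with $\psi\notin t'$.

\begin{definition}[Histories]
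A \emph{history} is a word $w=(t_1,E_1)\cdots(t_n,E_n)$ over $H\times2^{\I}$. We
write $v\sqsubseteq w$ :iff $v$ arises from $w$ by deleting letters and shrinking
second components. Let ${\uparrow_t}E$ be the $\leq_t$-upward closure of $E$. For
$t\in H$ and $Z\in\I$, put
\[
\upd_{t,Z}(w):=(t_1,E'_1)\cdots(t_n,E'_n)(t,E'_{n+1}),
\]
where, from right to left,
\[
E'_{n+1}:={\uparrow_t}\{Z\},\qquad
E'_i:={\uparrow_{t_i}}\bigl(E_i\cap(E'_{i+1}\cup\dots\cup E'_{n+1})\bigr).
\]
\end{definition}
A history lists the earlier states of a path, each with the indices under which
it must see the current state. The update describes leaving a current state of
type $t$ by a $Z$-step. By Higman's Lemma \cite{Hig}, the subword order over a
finite alphabet is a well-quasi-order. Hence so is $\sqsubseteq$, which contains
it.

\begin{lemma}[Updates]\label{lem:update}\
\begin{enumerate}
\item $\upd_{t,Z}$ is monotone for $\sqsubseteq$.
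\item If $v_1,\dots,v_m\sqsubseteq\upd_{t,Z}(w)$, then
$v_1,\dots,v_m\sqsubseteq\upd_{t,Z}(w')$ for some $w'\sqsubseteq w$ of length at
most $|\I|+\sum_j|v_j|$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part~1 follows by induction from right to left along an embedding. For Part~2,
put $V_i:=E'_i\cup\dots\cup E'_{n+1}$. At most $|\I|$ positions $i\leq n$ have
$V_i\neq V_{i+1}$. Let $w'$ keep these positions and the positions of $w$ used by
chosen embeddings of the $v_j$. A deleted position adds nothing to the union on
its right. So, from right to left, each kept position receives the same set
$E'_i$ as before.
\end{proof}

A \emph{configuration} is a pair $(w,t)$ of a history and a member of $H$. Let
$L_0$ be the set of configurations $(w,t)$ such that $t'\to_Xt$ fails for some
letter $(t',E)$ of $w$ and some $X\in E$. Let $L_{k+1}$ consist of $L_k$ and of
all $(w,t)$ such that, for some demand $[Z]\psi$ of $t$,
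\[
(\upd_{t,Z}(w),t')\in L_k\quad\text{for every answer $t'$.}
\]
Put $L:=\bigcup_kL_k$ and $r:=|H|+|\I|$.

\begin{lemma}[Short witnesses]\label{lem:short}
Let $(w,t)\in L_k$. Then $(v,t)\in L_k$ for all $v\sqsupseteq w$, and
$(w',t)\in L_k$ for some $w'\sqsubseteq w$ with $|w'|\leq r^k$.
\end{lemma}
\begin{proof}
We use induction on $k$. The first claim follows from Lemma~\ref{lem:update}.1.
For the second, one letter suffices when $k=0$. In the step, choose for each
answer a witness of length at most $r^k$ below $\upd_{t,Z}(w)$. Then
Lemma~\ref{lem:update}.2 and the first claim give $w'$ of length at most
$|\I|+|H|r^k\leq r^{k+1}$.
\end{proof}

An \emph{ideal} is a non-empty downward-closed set of histories in which any two
members have a common upper bound. We use the standard fact that every
downward-closed set is a finite union of ideals. Indeed, in a well-quasi-order
there would otherwise be a minimal counter-example $W$. It would contain $v$ and
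$v'$ without common upper bound in $W$, and so be the union of the smaller
downward-closed sets $\{w\in W\mid v\not\sqsubseteq w\}$ and
$\{w\in W\mid v'\not\sqsubseteq w\}$.

\begin{proposition}[Finite structures]\label{prop:game}
The following are equivalent:
\begin{enumerate}
\item there is an $H$-structure;
\item $H$ is locally sound, and $(\varepsilon,t)\notin L$ for all $t\in H$;
\item there is a finite $H$-structure.
\end{enumerate}
\end{proposition}
\begin{proof}
Clearly 3 implies 1.

\emph{1 implies 2.} In an $H$-structure, $s\,R_X\,s'$ implies
$\tp(s)\to_X\tp(s')$. Applied to loops, this gives local soundness. Call
$((t_1,E_1)\cdots(t_n,E_n),t_{n+1})$ \emph{realised} :iff there are states
$s_1,\dots,s_{n+1}$ of types $t_1,\dots,t_{n+1}$ such that
\[
s_i\,R_X\,s_j\quad\text{whenever $i<j\leq n+1$ and $X\in E_i$.}
\]
Each $(\varepsilon,t)$ is realised, and no realised configuration is in $L_0$.

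Let $(w,t)$ be realised in this way, and let $[Z]\psi$ be a demand of $t$. By
(S3), some $s_{n+2}\in R_Z(s_{n+1})$ has an answer $t'$ as its type. We show by
downward induction on $i$ that $s_1,\dots,s_{n+2}$ realise $(\upd_{t,Z}(w),t')$.
For $i=n+1$, use (S2). For $i\leq n$ and $X\in E'_i$, choose $j>i$ and
$Y\in E_i\cap E'_j$ with $Y\leq_{t_i}X$. Then $s_i\,R_Y\,s_l$ for all $l$ with
$i<l\leq n+1$. Also $s_i\,R_Y\,s_j\,R_Y\,s_{n+2}$, so that $s_i\,R_Y\,s_{n+2}$.
By (S2), the same holds for $X$. It follows by induction on $k$ that no realised
configuration is in $L_k$.

\emph{2 implies 3.} For each $t\in H$, the set $\{w\mid(w,t)\notin L\}$ is
non-empty and downward closed. Write it as a finite union of ideals $J$. The
resulting pairs $(t,J)$ are our states, and $\tp(t,J):=t$.

For each state $(t,J)$ and each demand $[Z]\psi$ of $t$, there is a state
$(t',J')$ such that $t'$ is an answer and
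\begin{equation}\label{eq:edge}
\upd_{t,Z}(J)\subseteq J'.
\end{equation}
Otherwise, for each of the finitely many candidates $(t',J')$, choose a member of
$J$ whose update is outside $J'$. Let $w\in J$ lie above all chosen members. By
monotonicity, $(\upd_{t,Z}(w),t')\in L$ for every answer $t'$. There are finitely
many answers, so $(w,t)\in L$, which contradicts $w\in J$. We draw an edge
labelled $Z$ from $(t,J)$ to such a $(t',J')$.

For a path $\pi$ with $n\geq1$ edges, apply the updates of its edges successively
to $\varepsilon$. Let $E_i^m$ be the second component of the $i$-th letter after
$m\geq i$ updates, and put $E(\pi):=E_1^n$. The set $E_i^m$ depends only on the
edges $i,\dots,m$, since an update looks only to the right. It is
$\leq_{t_i}$-upward closed, and therefore $E_i^{m+1}\subseteq E_i^m$. For
consecutive paths $\pi$ and $\pi'$ we obtain
\begin{equation}\label{eq:concat}
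E(\pi)\cap E(\pi')\subseteq E(\pi\pi').
\end{equation}
To see this, let them have $n$ and $n'$ edges, and compute along $\pi\pi'$. A
member $X$ of the left side is in $E_1^n$, and in $E_{n+1}^m$ for all $m$ with
$n<m\leq n+n'$. As $E_1^{m-1}\cap E_{n+1}^m\subseteq E_1^m$, induction on $m$
gives $X\in E_1^{n+n'}$.

Define $s\,R_X\,s'$ :iff either $s=s'$ and $\tp(s)$ knows $X$, or $X\in E(\pi)$
for some path $\pi$ from $s$ to $s'$. This relation is transitive by
\eqref{eq:concat}. Condition (S2) holds by local soundness in the first case and
by upward closure of $E(\pi)$ in the second.

Moreover, $s\,R_X\,s'$ implies $\tp(s)\to_X\tp(s')$. In the first case this is
local soundness. In the second, let $s'=(t',J')$. Every ideal contains
$\varepsilon$, so by \eqref{eq:edge} the history $w$ computed along $\pi$ is in
$J'$. Hence $(w,t')\notin L_0$, and the first letter of $w$ is
$(\tp(s),E(\pi))$. This completes (S1) and one direction of (S3). The edges drawn
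for the demands give the other direction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}.1]
Soundness is part of Proposition~\ref{prop:canonical}. By that proposition and
Lemma~\ref{lem:presentation}, $\phi\notin\Cl(\Gamma)$ if and only if there is an
$H$-structure for some $H$ that contains a type without $\phi$. By
Proposition~\ref{prop:game}, the structure can be taken finite.
Lemma~\ref{lem:presentation}.2 turns it into a finite model of $\Gamma$ that
refutes $\phi$. The plus case is identical.
\end{proof}

\subsection{Decision procedure}
We use the Length Function Theorem of Schmitz and Schnoebelen
\cite[(37) and Lemma~5.1]{SS} in the following form. Let $g(x):=x^2+1$ and
$h(x):=x\,g(x)$, and let $F_{h,\alpha}$ be the fast-growing hierarchy with base
function $h$. Suppose that $x_0,\dots,x_{\kappa-1}$ are words over $p\geq2$
letters, that none is a subword of a later one, and that $|x_i|<g^i(n)$. Then
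\[
\kappa\leq F_{h,\omega^{p-1}}((p-1)n)\leq F_{h,\omega^\omega}(pn).
\]

\begin{proof}[Proof of Theorem~\ref{thm:main}.2]
It suffices to test Condition~2 of Proposition~\ref{prop:game} for every $H$ that
contains a type without $\phi$. By Lemma~\ref{lem:short}, $L_k$ is the upward
closure of its members with histories of length at most $r^k$. Compute these
finite sets for $k=0,1,\dots$ from the definition, and stop when $L_{k+1}=L_k$.
At that point $L_k=L$.

Suppose that $L_0\subsetneq\dots\subsetneq L_\kappa$. By Lemma~\ref{lem:short},
for each $i<\kappa$ there is $(w_i,t_i)\in L_{i+1}\setminus L_i$ with
$|w_i|\leq r^{i+1}$. Regard $x_i:=w_it_i$ as a word over the disjoint union of
$H\times2^{\I}$ and $H$, and let $p$ be the size of this alphabet. If $x_i$ were
a subword of $x_j$ with $i<j$, then $t_i=t_j$ and $w_i\sqsubseteq w_j$. This
would put $(w_j,t_j)$ in $L_{i+1}\subseteq L_j$, which is impossible. Also
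$|x_i|<g^i(r+2)$. Hence $\kappa\leq F_{h,\omega^\omega}(p(r+2))$.

The numbers $p$ and $r$, and the number of sets $H$, are elementary in the input
size. The running time is elementary in the input size and the bound on $\kappa$.
The class $\HAck$ is unaffected by an elementary overhead and by a
primitive-recursive base function \cite[Lemma~4.6, Corollary~4.3]{Sch}.
\end{proof}

\section{Hardness proof}\label{app:hard}
\subsection{Seek machines}
Let $\Sigma$ be an alphabet with at least two letters. For $i\in\{1,2\}$, put
$\bi:=3-i$ and $\Omega_i:=\{i\}\times\Sigma$, and let
$\Omega:=\Omega_1\cup\Omega_2$.

\begin{definition}[Seek machines]
A \emph{seek machine} has finitely many control states, among them $q_0$ and
$q_f$, and two stacks in $\Sigma^*$, written with the top on the left. Each
transition carries one operation, for some $(i,x)\in\Omega$:
\begin{itemize}
\item $\mathsf{push}(i,x)$ puts $x$ on stack $i$;
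\item $\mathsf{seek}(i,x)$ removes everything above the topmost $x$ of stack $i$,
and cannot be executed if there is no $x$.
\end{itemize}
The machine \emph{accepts} :iff it can reach $q_f$ from $q_0$ with initially
empty stacks.
\end{definition}

A \emph{lossy channel system} is a finite automaton that writes to and reads from
one queue, from which letters may vanish at any time. Its reachability problem is
$\HAck$-hard \cite{CS,KS}, and is $\F_{\omega^k}$-hard over $k+2$ letters for
$k\geq2$ \cite[Section~5]{KS}. By writing the initial content first and reading
the target content last, we may ask for reachability of a control state from the
empty queue.

\begin{lemma}[Hardness of acceptance]\label{lem:seek}
Acceptance by seek machines is $\HAck$-hard. For $k\geq2$ and a fixed alphabet of
$k+4$ letters, it is $\F_{\omega^k}$-hard.
\end{lemma}
\begin{proof}
Add two letters $\#$ and $\$$ to the alphabet of a lossy channel system. For
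$x\neq\#$, let $\mathsf{put}_i(x)$ push $\#$ and then $x$ on stack $i$, and let
$\mathsf{take}_i(x)$ seek $x$ and then $\#$. If we disregard $\#$, the first
pushes $x$, and the second removes everything down to and including the topmost
$x$.

The machine begins by putting $\$$ on both stacks. It represents a queue $v$ by
the stacks $v\$$ and $\$$. It reads $m$ by $\mathsf{take}_1(m)$. It writes $m$ as
follows, where $x$ ranges over the queue letters:
\begin{enumerate}
\item any number of rounds $\mathsf{take}_1(x)\,\mathsf{put}_2(x)$;
\item $\mathsf{take}_1(\$)\,\mathsf{put}_1(\$)\,\mathsf{put}_1(m)$;
\item any number of rounds $\mathsf{take}_2(x)\,\mathsf{put}_1(x)$;
\item $\mathsf{take}_2(\$)\,\mathsf{put}_2(\$)$.
\end{enumerate}
The result always represents a subword of $vm$, and can represent $vm$ itself. So
each simulated step is possible in the lossy system. Conversely, the machine can
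follow any run of that system while representing a word that has the actual queue
as a subword.
\end{proof}

\subsection{Stacks of proof modalities}
For $i\in\{1,2\}$ and $z\in\Omega_i$, put
\[
G_i:=\Omega_{\bi},\qquad S_z:=G_i\cup\{z\}.
\]
We call these sets \emph{principal}. They will stand for the ground of stack $i$
and for the stack symbol $z$; each lists the seeks that it survives. Let $P$
consist of the principal sets, the singletons $\{z\}$, $\emptyset$, and $\Omega$.
In this appendix, $X$ and $Y$ range over $P$.

\begin{definition}[Encodings]
An \emph{encoding} of $\Sigma$ consists of an agent $a$, messages $m_X$,
knowledge atoms $\gamma_z$ for $z\in\Omega$, and a finite set $\Gamma$ of Boolean
combinations of knowledge atoms. We write $k_X$ for $\kn{a}{m_X}$, $\Box_X$ for
$\pr{m_X}{a}{\A}$, $\Diamond_X$ for its dual, and $R_X$ for its relation. A model
is \emph{faithful} :iff
\begin{itemize}
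\item $X\subseteq Y$ implies $R_X\subseteq R_Y$, and
\item $R_{S_z}(s)\subseteq R_{G_i}(s)$ whenever $z\in\Omega_i$ and $\gamma_z$ is
true at $s$.
\end{itemize}
Given a set $\Lambda$ of profiles, let $\|\psi\|$ be the set of those that
satisfy the knowledge atom $\psi$. Let $\Up(e,M)$ be the set of principal $Y$
with $\|\kn{e}{M}\|\subseteq\|k_Y\|$. The encoding is \emph{separable} :iff there
is a set $\Lambda$ of coherent profiles satisfying $\Gamma$ that contains
pairwise distinct \emph{run profiles} $\mu_0$ and $\mu_z$, $z\in\Omega$, such
that:
\begin{itemize}
\item[(B1)] $\|k_X\|\subseteq\|k_Y\|$ if and only if $X\subseteq Y$. All $k_X$
hold in all run profiles, and $\gamma_z$ holds in $\mu_z$.
\item[(B2)] If an agent $f\neq e$ knows $\sig{M}{e}$ in a run profile $\mu$, then
$e$ knows $f$ in all run profiles, and
\begin{itemize}
\item[(i)] $\Up(e,M)=\Up(e,(M,f))$, or
\item[(ii)] for some $i$ and $z\in\Omega_i$, we have $\mu=\mu_z$,
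$\|\kn{e}{M}\|=\|k_{S_z}\|$, and $\|\kn{e}{(M,f)}\|=\|k_{G_i}\|$.
\end{itemize}
\end{itemize}
\end{definition}

Given a seek machine, use its control states as variables, together with two
further variables $p_1$ and $p_2$. Let $\Psi$ be the conjunction of all $k_X$, of
$q_f\to\neg(p_1\land p_2)$, and of
\begin{align*}
q&\to\Diamond_\emptyset(q'\land\gamma_z)
&&\text{for each transition $(q,\mathsf{push}\,z,q')$,}\\
q&\to\Diamond_{\{z\}}q'
&&\text{for each transition $(q,\mathsf{seek}\,z,q')$.}
\end{align*}
Put
$\xi:=q_0\land k_\Omega\land\Box_\Omega\Psi\land\Box_{G_1}p_1\land\Box_{G_2}p_2$.

\begin{lemma}[Acceptance refutes $\xi$]\label{lem:accept}
If the machine accepts, then $\xi$ is false at every state of every faithful
model.
\end{lemma}
\begin{proof}
By transitivity, a formula that begins with $\Box_Y$ persists along $R_X$ for
$X\subseteq Y$. By (I3), a leading $\Box_X$ can be dropped wherever $k_X$ holds.
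Put
\[
\chi_i(x_1\cdots x_n):=\Box_{S_{(i,x_1)}}\cdots\Box_{S_{(i,x_n)}}\Box_{G_i}p_i .
\]
This formula begins with some $\Box_Y$ where $G_i\subseteq Y$.

Suppose that $\xi$ is true somewhere. We claim that for each reachable machine
configuration $(q,u_1,u_2)$, some state $s$ satisfies $q$, $\Psi$,
$\Box_\Omega\Psi$, $\chi_1(u_1)$, and $\chi_2(u_2)$. Initially, this follows from
$\xi$. Every $R_X$-step from such a state preserves $\Psi\land\Box_\Omega\Psi$.
Let $z=(i,x)$.

For a transition with $\mathsf{push}\,z$, the formula $\Psi$ provides
$s'\in R_\emptyset(s)$ that satisfies $q'\land\gamma_z$. Both stack formulas
persist to $s'$. Since $\chi_i(u_i)$ persists along $R_{G_i}$, and
$R_{S_z}(s')\subseteq R_{G_i}(s')$, the state $s'$ satisfies
$\Box_{S_z}\chi_i(u_i)=\chi_i(xu_i)$.

For a transition with $\mathsf{seek}\,z$, let $xu$ be the resulting stack.
Dropping leading boxes gives $\chi_i(xu)$ at $s$. This formula and
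$\chi_{\bi}(u_{\bi})$ persist along the $R_{\{z\}}$-step provided by $\Psi$,
because $z\in S_z\cap G_{\bi}$.

This proves the claim. At $q_f$, dropping all boxes gives $p_1\land p_2$, which
contradicts $\Psi$.
\end{proof}

\begin{lemma}[Non-acceptance satisfies $\xi$]\label{lem:reject}
If the encoding is separable and the machine does not accept, then $\xi$ is true
at some state of a $+$-model of $\Gamma$.
\end{lemma}
\begin{proof}
A \emph{path} is a finite sequence of consecutive transitions from $q_0$,
executable or not. Let $g_i(\pi)$ be $x$ if $\pi$ ends with $\mathsf{push}(i,x)$,
and the empty word otherwise. For $v\in\Sigma\cup\{\varepsilon\}$, let
$\rho_{i,v}$ relate $\pi$ to an extension $\pi\theta$ :iff the operations of
$\theta$ on stack $i$ can be executed from the content $g_i(\pi)v$. Put
$\rho_{G_i}:=\rho_{i,\varepsilon}$ and $\rho_{S_{(i,x)}}:=\rho_{i,x}$. For
$z=(i,x)$, these reflexive relations have three properties.
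\begin{itemize}
\item[(a)] \emph{$\rho_{G_i}\subseteq\rho_{S_z}$.} Suppose that $u$ is a subword
of $u'$ and that an operation is executable on $u$. Then it is executable on
$u'$, and the results are again in the subword relation.
\item[(b)] \emph{Each $\rho_{i,v}$ is transitive.} No operation removes the
bottom letter. So executing $\theta$ from $g_i(\pi)v$ leaves a stack that has
$g_i(\pi\theta)v$ as a subword. Now use the monotonicity observed in (a).
\item[(c)] \emph{If $\pi$ ends with $\mathsf{push}\,z$, then
$\rho_{S_z}(\pi)=\rho_{G_i}(\pi)$.} Stacks $uxx$ and $ux$ allow the same
operations, and the results again form a pair of this shape.
\end{itemize}

The states of the model are the paths and the members of $\Lambda$. A member of
$\Lambda$ is its own profile. A path has the profile $\mu_z$ if it ends with
$\mathsf{push}\,z$, and $\mu_0$ otherwise. Define $s\,R^{\C}_{M,e}\,s'$ :iff $e$
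knows $M$ at $s'$ and either
\begin{itemize}
\item $s=s'$, or
\item $s$ is a path, $s'$ extends it, and $s\,\rho_Y\,s'$ for all $Y\in\Up(e,M)$.
\end{itemize}
Conditions (I1), (I3), and (N1) hold by construction and (b). The relation
depends only on the set $\|\kn{e}{M}\|$, and grows with that set. This gives
(I2), pair splitting, and, by coherence, (N2).

For (N3), let $f\neq e$ know $\sig{M}{e}$ at $s$, and let
$s\,R^{\C}_{M,e}\,s'$. If $s=s'$, use coherence. Otherwise both are paths, and
$e$ knows $(M,f)$ at $s'$ by (B2). In Case~(i) we are done. In Case~(ii), we have
$s\,\rho_{S_z}\,s'$, and thus $s\,\rho_{G_i}\,s'$ by (c). By (B1),
$\Up(e,(M,f))$ consists of $G_i$ and the $S_y$ with $y\in\Omega_i$, so (a)
applies. Hence we have a $+$-model of $\Gamma$.

Make a control variable true at the paths that end in that control state. Make
$p_i$ true at the paths whose operations on stack $i$ are executable from the
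empty stack. Then $\Box_{G_i}p_i$ holds at the empty path. As the machine does
not accept, $q_f\to\neg(p_1\land p_2)$ holds at all paths. So do all $k_X$.

By (B1), $R_X(\pi)$ consists of the extensions of $\pi$ that lie in $\rho_Y(\pi)$
for all principal $Y\supseteq X$. Appending a push is a $\rho_Y$-step for all
principal $Y$. Appending $\mathsf{seek}\,z$ with $z\in\Omega_i$ is a
$\rho_Y$-step for $Y=S_z$, for $Y=G_{\bi}$, and for $Y=S_y$ with
$y\in\Omega_{\bi}$. These are all the principal supersets of $\{z\}$. Thus $\Psi$
holds at all paths, and $\xi$ holds at the empty one.
\end{proof}

\subsection{Three agents}
\begin{proof}[Proof of Theorem~\ref{thm:main}.3 and \ref{thm:main}.4]
Let $a_1,a_2,c$ be distinct agents. Choose pairwise distinct messages $N_X$, of
size linear in $|P|$, built from $a_1$ by pairing. Define \emph{tokens} and, for
$X\subseteq Y$, \emph{links} by
\[
m^i_X:=\sig{N_X}{a_{\bi}},\qquad
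l^i_{X,Y}:=\sig{(m^{\bi}_Y,N_X)}{a_{\bi}} .
\]
Let $\Gamma_\Sigma$ consist of the following formulas, for $i\in\{1,2\}$,
$X\subseteq Y$, and $z\in\Omega_i$:
\[
\kn{a_i}{a_{\bi}},\qquad
\kn{a_i}{m^i_X}\leftrightarrow\kn{a_i}{l^i_{X,Y}},\qquad
\kn{a_i}{(m^i_{S_z},c)}\leftrightarrow\kn{a_i}{m^i_{G_i}} .
\]
Complete the encoding by $a:=a_1$, $m_X:=m^1_X$, and
$\gamma_z:=\kn{c}{\sig{m^i_{S_z}}{a_i}}$ for $z\in\Omega_i$.

\emph{Every model of $\Gamma_\Sigma$ is faithful.} We omit the community $\A$.
Both $a_1$ and $a_2$ know $a_1$, $a_2$, and all $N_X$ everywhere. So for
$X\subseteq Y$, conditions (I2) and (N2) give
\[
R_{m^i_X,\,a_i}=R_{l^i_{X,Y},\,a_i}\subseteq
R_{((m^{\bi}_Y,N_X),a_i),\,a_{\bi}}=R_{m^{\bi}_Y,\,a_{\bi}} .
\]
Taking $X=Y$ shows that $R_{m^i_X,a_i}=R_X$ for both $i$. Hence
$R_X\subseteq R_Y$. If $\gamma_z$ is true at $s$, then (N3) and (I2) give
$R_{S_z}(s)\subseteq R_{(m^i_{S_z},c),a_i}(s)=R_{G_i}(s)$.

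\emph{The encoding is separable.} We specify the members of $\Lambda$ by data
bases, which are empty unless mentioned.
\begin{itemize}
\item In $\lambda_X$, each $a_i$ has $a_{\bi}$, all $m^i_Y$ and $l^i_{Y,Y'}$ with
$X\subseteq Y\subseteq Y'$, and also $c$ if $X\subseteq G_i$.
\item In $\lambda_\infty$, each $a_i$ has $a_{\bi}$ and $c$.
\item $\mu_0:=\lambda_\emptyset$. For $z\in\Omega_i$, the profile $\mu_z$ is like
$\lambda_\emptyset$, except that $c$ has $\sig{m^i_{S_z}}{a_i}$.
\end{itemize}
By Lemma~\ref{lem:parts}, the signatures of other agents that $a_i$ knows are
exactly the listed tokens and links, and $a_i$ knows $c$ only where listed. In
$\mu_z$, the signatures of other agents that $c$ knows are exactly
$\sig{m^i_{S_z}}{a_i}$ and $\sig{N_{S_z}}{a_{\bi}}$. In each case the signer
knows the signed message and the name of the holder. So the profiles are
coherent. They satisfy $\Gamma_\Sigma$, its last family of formulas because
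$G_i\subseteq S_z$. For both $i$,
\[
\|\kn{a_i}{m^i_Y}\|=\{\lambda_X\mid X\subseteq Y\}\cup\{\mu_z\mid z\in\Omega\},
\]
which gives (B1).

For (B2), $a_1$ and $a_2$ know all three names in all run profiles. Signatures
held by $a_1$ or $a_2$ fall under (i), as these agents know each other's names in
all profiles. The first signature held by $c$ falls under (ii). The second falls
under (i), with both sets empty, because $\lambda_\infty$ satisfies
$\kn{a_{\bi}}{(N_{S_z},c)}$ but no $k_Y$.

By Proposition~\ref{prop:canonical} and Lemmas~\ref{lem:accept}
and~\ref{lem:reject}, acceptance implies $\neg\xi\in\Cl(\Gamma_\Sigma)$, and
non-acceptance implies $\neg\xi\notin\Cl^+(\Gamma_\Sigma)$. Since the first
theory is included in the second, this is a polynomial-time reduction for both.
The set $\Gamma_\Sigma$ depends only on $\Sigma$. Lemma~\ref{lem:seek} and
Theorem~\ref{thm:main}.2 now give both statements.
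\end{proof}

\subsection{Names in place of added formulas}\label{app:names}
\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:plus}]
Take distinct agents $a$ and $b_z$, $z\in\Omega$, and let $\Gamma:=\emptyset$.
Let $m_X$ pair $a$ with all names $b_z$ such that $z\notin X$, and let
$\gamma_z:=\kn{b_z}{\sig{m_{S_z}}{a}}$.

Every $+$-model is faithful. If $X\subseteq Y$, then $m_X\equiv_a(m_Y,m_X)$, and
pair splitting applies. If $z\in\Omega_i$, then
$(m_{S_z},b_z)\equiv_am_{G_i}$, and (N3) applies.

For separability, let $\lambda_X$ give $a$ the data base $\{m_X\}$ and everybody
else the empty one. Put $\mu_0:=\lambda_\emptyset$, and obtain $\mu_z$ from it by
giving $\sig{m_{S_z}}{a}$ to $b_z$. These profiles are coherent. The atom $k_Y$
holds in $\lambda_X$ exactly if $X\subseteq Y$, which gives (B1). The only
signature to consider in (B2) is the one just given to $b_z$, and it falls under
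(ii).

So the machine accepts if and only if $\neg\xi$ belongs to LiiP$^+$. The encoding
uses $2|\Sigma|+1$ agents, which is $2k+9$ for $|\Sigma|=k+4$. Now apply
Lemma~\ref{lem:seek}.
\end{proof}

\section{Proof for the exponential cases}\label{app:tame}
We prove Theorem~\ref{thm:tame}. Put $d:=|\A|-1$, and use the notation of
Appendix~\ref{app:finite}, without the plus case.

\subsection{Type elimination}
Call a modality $\pr{M}{a}{\C}$ \emph{signed} :iff $\sig{M}{a}\in T$ and
$a\in\C$. The first member $X'$ of a guarded pair is the index of exactly one
signed modality, which is what $[X']$ denotes below. The \emph{basic} formulas
are the formulas $[X]\psi\in\Phi$ and the formulas $\pr{M}{a}{\C}\kn{a}{b}$ with
a signed modality and $b\in\A$. Let $\Phi^*$ consist of $\Phi$ and the basic
formulas prefixed by at most $d$ signed modalities. For fixed $\A$, its size is
polynomial.

An \emph{extended type} is a subset of $\Phi^*$ whose trace on $\Phi$ is a type.
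For a set $H$ of extended types, define $K_X$ and $\leq$ as before. A guarded
pair $(X',Y)$ is \emph{proper} :iff $K_{X'}\neq K_Y$. Write $X'\lhd X$ :iff
$(X',Y)$ is a proper guarded pair for some $Y\leq X$. The \emph{active} formulas
are the formulas
\[
[X_k]\cdots[X_1][X_0]\psi\quad\text{with $[X_0]\psi$ basic, $0\leq k\leq d$, and
$X_k\lhd\dots\lhd X_0$.}
\]
For $t,t'\in H$, let $t\,Q_Z\,t'$ :iff $t'$ knows $Z$ and contains both $\chi$
and $[X]\chi$ for each active $[X]\chi\in t$ with $Z\leq X$. Call $t\in H$
\emph{good} :iff it meets the following conditions.
\begin{itemize}
\item[(C1)] If $t$ knows some $Y\leq X$, then $t\,Q_X\,t$.
\item[(C2)] Let $(X',Y)$ be a proper guarded pair whose guard
$\kn{b}{\sig{M}{a}}$ is in $t$. Then $t$ contains $[X']\kn{a}{b}$, and each
active $[X'][X]\chi$ with $Y\leq X$ and $[X]\chi\in t$.
\item[(C3)] For each $[Z]\psi\in\Phi\setminus t$, some $t'\in Q_Z(t)$ omits
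$\psi$.
\end{itemize}
Start with all extended types. Delete those that are not good, recompute all
notions, and repeat until nothing changes. There are exponentially many extended
types and indices, so this takes exponential time.

\begin{lemma}[Survival]\label{lem:survival}
The extended type of a state in a model of $\Gamma$ is never deleted.
\end{lemma}
\begin{proof}
Suppose that the current $H$ contains all extended types of the model. Then
$Y\leq X$ implies $R_Y\subseteq R_X$ in the model, by (I1), (I2), and (N2). By
(N1), $R_Z$-related states therefore have $Q_Z$-related extended types. This
gives (C3) and, with (I3), also (C1). For (C2) at a state $s$, condition (N3)
gives $R_{X'}(s)\subseteq R_Y(s)$. All members of $R_Y(s)$ satisfy $\kn{a}{b}$.
By transitivity of $R_X\supseteq R_Y$, they also satisfy $[X]\chi$ if $s$ does.
\end{proof}

\subsection{Bounded nesting}
From now on, $H$ is the final set.

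\begin{lemma}[Nesting depth]\label{lem:depth}
In each case of Theorem~\ref{thm:tame}, every chain $X_k\lhd\dots\lhd X_0$ has
$k\leq d$.
\end{lemma}
\begin{proof}
\emph{Public names.} No guarded pair is proper.

\emph{At most two agents.} With one agent there are no guarded pairs. Let
$\A=\{a,b\}$, and suppose that $X''\lhd X'\lhd X$, where $X'$ has the agent $a$.
By properness, some member of $K_{X'}$ omits $\kn{a}{b}$. On the other hand,
$X'$ lies $\leq$-above the second member of a guarded pair. These second members
are exactly the right sides of (O2). By passing to the last use of (O2), if there
is one, we reach $X'$ from such an index by (O1) alone. That index has the form
$(a,\C,\{N,b\})$ and is known by the same members of $H$ as $X'$. This is a
contradiction.

\emph{Empty $\Gamma$.} Given $a$ and $U\subseteq T$, let $V$ consist of $a$ and
the constituents of the members of $U$. Give the data base $V$ to the agents in
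$V$, and the empty one to all others. By Lemma~\ref{lem:parts}, this profile is
coherent and has $D_a=\cl_a(U)$. By Fact~\ref{fact:one} and
Lemma~\ref{lem:survival}, it is represented in $H$. Hence two indices
$(a,\C,U)$ and $(a,\C',U')$ are known by the same members of $H$ exactly if their
\emph{closures} $\cl_a(U)$ and $\cl_a(U')$ agree.

Call $(a,\C,U)$ \emph{sealed} :iff its closure is $\cl_a(\{\sig{N}{e}\})$ for
some $N$ and $e\neq a$. The left sides of (O2) are sealed, and (O1) preserves
agent and closure. The second member $Y=(a,\C,\{M,b\})$ of a proper guarded pair
is not sealed. Otherwise $\sig{N}{e}$ would be a constituent of $M$ by
Lemma~\ref{lem:parts}, so that $b\in\cl_a(\{M\})$, contrary to properness.
Therefore $Y\leq X$ can hold only through (O1).

It follows that $X'\lhd X$ implies that both indices have the same agent, and
that the closure of $X'$ contains strictly fewer names than that of $X$. A
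closure contains between $1$ and $|\A|$ names.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tame}]
If $\phi\notin\Cl(\Gamma)$, then some member of $H$ omits $\phi$, by
Proposition~\ref{prop:canonical} and Lemma~\ref{lem:survival}. Conversely,
suppose that some member omits $\phi$. We show that $H$, with the relations $Q_Z$
and the trace map, is a structure for its set of traces.
Lemma~\ref{lem:presentation}.2 then gives a finite model of $\Gamma$ with $|H|$
states that refutes $\phi$, which proves both claims.

Conditions (S1) and (S3) follow from the definition of $Q_Z$, (C1), and (C3). We
check (S2) on generators. If $Y\leq X$ and $t\,Q_Y\,t'$, then $t'$ knows $X$ by
(C1), and so $t\,Q_X\,t'$. A guarded pair that is not proper is an instance of
(O1).

Finally, let $(X',Y)$ be a proper guarded pair with its guard in $t$, and let
$t\,Q_{X'}\,t'$. By (C2), $t'$ contains the relevant atom $\kn{a}{b}$, and so
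knows $Y$. Let $[X]\chi\in t$ be active, with $Y\leq X$. Then $X'\lhd X$, and
$[X'][X]\chi$ is active by Lemma~\ref{lem:depth}. It is in $t$ by (C2), so that
$[X]\chi\in t'$. By (C1) we have $t'\,Q_X\,t'$, and hence $\chi\in t'$. Thus
$t\,Q_Y\,t'$.
\end{proof}
\end{document}
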